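# Rare salt voids cap the reliability of passive voltage sensors much larger than the Debye length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limits on voltage sensing are usually stated as signal-to-noise ratios. These suggest that the probability of misreading a voltage step $V$ decays in time at a rate proportional to $V^2$. We calculate the optimal rate for Brownian monovalent ions of equal mobility near a membrane of negligible capacitance, in the mean-field, long-time and large-bath limit. We optimize over all passive sensors, linear or not, that read the charge and potential in a fixed window with arbitrarily weak readout noise. When the window is much larger than the Debye length and the ion size, the optimal rate is $\Gamma[1-\cos(eV/4k_BT)]$, where $\Gamma$ is the window's Berg–Purcell capture rate for ions. This law holds up to $V=4\pi k_BT/3e$, about 112 mV. Beyond it the rate stays at $\Gamma/2$, because of fluctuations that empty the window of salt. A sensor that also reads the salt concentration follows the same cosine up to $2\pi k_BT/e$ and saturates at $\Gamma$. In the same limit, linear time averaging achieves a vanishing fraction of these rates.

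## I. Introduction

A cell that responds to a signal must distinguish it from a thermal fluctuation. For chemical signals, Berg and Purcell showed that this ability is governed by the rate at which diffusion delivers molecules to the sensor [1]. Betancourt and Machta recently took up the electrical version of the problem [2]. Using linearized Poisson–Nernst–Planck (PNP) dynamics, they separated the noise of a charge-counting sensor into a Johnson–Nyquist term and a shot noise term. They left open whether a different mechanism could escape the shot noise.

Their analysis concerns variances. Both noise terms can be written using the conductivity, permittivity and Debye length of the electrolyte, with no further reference to the elementary charge. If the noise were Gaussian, a large enough signal would make errors decay arbitrarily fast. But errors are rare events, and variances do not determine their probability.

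Here we ask how reliably a local sensor can tell two voltages apart when the ions are discrete and their dynamics are not linearized. We work with passive sensors, monovalent ions in the mean-field limit, and a membrane of negligible capacitance. For sensors much larger than the Debye length we find the optimal error exponent exactly. It equals the Johnson–Nyquist value for small signals. At a finite voltage it reaches a ceiling set by the discreteness of the ions, which binds every readout in the model.

Non-Gaussian electrical noise has been calculated for mesoscopic conductors [3], for ionic currents in a one-dimensional channel [4], and for charge in an electrolyte between electrodes [5]. Those works treat a prescribed observable. Optimal chemical monitors have been found by minimizing the variance over linear weights [6]. The probability that diffusing particles avoid a target is known to reduce to an electrostatic problem [7]. Our problem requires optimizing a large-deviation rate over all observables of an interacting electrolyte.

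## II. Dynamics of discrete ions near a membrane

Each side of the membrane is a bath $\Omega=(\mathbb R/L\mathbb Z)^2\times[0,L/2]$, with $z$ the distance from the membrane. Bath $j=1,2$ holds $N$ cations and $N$ anions, with valences $q=\pm1$ and diffusion constant $D$. The total concentration is $\bar n=2N/|\Omega|$.

The state $\mathbf n$ consists of the four empirical densities $n_{j\pm}=\bar n^{-1}\sum_i\delta_{X_i}$. We write $n_j=n_{j+}+n_{j-}$ for the salt and $\rho_j=n_{j+}-n_{j-}$ for the charge. With potentials in units of $k_BT/e$, the ions in bath $j$ obey

$$
dX_i=-Dq_i\nabla u_j(X_i)\,dt+\sqrt{2D}\,dW_i,\qquad -l_D^2\nabla^2u_j=g*g*\rho_j. \tag{1}
$$

Here $l_D$ is the Debye length. The charge of each ion is spread over a smooth radial probability density $g$, supported within a radius $b$. The ions start in equilibrium and reflect at the walls.

We impose $\partial_zu_j=0$ at the walls, which is the limit of negligible membrane capacitance, and give $u_j$ zero mean over the membrane. The signal is the area-averaged voltage $v$, so the full potentials are

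$$
\varphi_1=v/2+u_1,\qquad \varphi_2=-v/2+u_2. \tag{2}
$$

We take $\bar n\to\infty$ at fixed $l_D$. This is the mean-field limit underlying PNP theory. Large-deviation theory [8] associates with a state sustained for a time $t$ a weight $e^{-\bar nDtI}$, with cost

$$
I(\mathbf n)=\sum_{j,\pm}\int_\Omega\Big|\nabla\sqrt{n_{j\pm}}\pm\tfrac12\sqrt{n_{j\pm}}\,\nabla u_j\Big|^2. \tag{3}
$$

The probability estimates we need are derived directly from Eq. (1) in the Supplemental Material, which contains all proofs.

## III. Physical limits on voltage discrimination

The sensor observes the same window $K$ on both sides of the membrane. We take $K$ to be a finite union of half-balls centered on the membrane. Its capacity is

$$
\mathcal C=\inf\Big\{\int_{z>0}|\nabla h|^2:\ h\in C_c^\infty(\mathbb R^3),\ h=1\text{ near }K\Big\}.
$$

One half-ball of radius $a$ has $\mathcal C=2\pi a$. If the window were absorbing, it would capture ions from one bath at the rate $\Gamma=\bar nD\mathcal C$.

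The data available to an *electrical sensor* are the charge densities $\rho_j$ in $K$ and all voltages $\varphi_1(\mathbf r)-\varphi_2(\mathbf r')$ with $\mathbf r,\mathbf r'\in K$. A readout is any continuous function $F$ of these data with finitely many real components. The sensor does not disturb the ions, and it keeps a record

$$
dY=F\,dt+\bar n^{-1/2}dW,\qquad Y(0)=0. \tag{4}
$$

The readout noise $W$ is independent of the ions. Its prefactor scales like thermal noise, and increasing the gain of $F$ makes it as weak as desired.

The signal is $v=\pm U/2$ with equal probability, where $U=eV/k_BT>0$. Let $P_{\rm err}$ be the least error probability of any decision based on the whole record up to time $t$. We define

$$
\Lambda_L=\sup_F\ \lim_{t\to\infty}\ \lim_{\bar n\to\infty}\ \frac{-\ln P_{\rm err}}{\bar nDt}. \tag{5}
$$

The best sensor's errors thus decay at the rate $\bar nD\Lambda_L$. Call two states *confusable* if the first with $v=-U/2$ and the second with $v=U/2$ give identical data. The exponent then has a Chernoff-type form [9].

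**Proposition 1.** *Whether upper or lower limits are used in Eq. (5),*

$$
\Lambda_L=\tfrac12\inf\{I(\mathbf n)+I(\mathbf n'):\ \mathbf n,\mathbf n'\text{ confusable}\}.
$$

We write $\Lambda$ for the large-bath limit. Every statement about $\Lambda$ holds for both the upper and the lower limit of $\Lambda_L$ as $L\to\infty$.

**Theorem 1.** *For every window $K$ and all $U,l_D,b>0$, electrical sensors achieve*

$$
\Lambda^{\rm el}\ \ge\ \mathcal C\,\big[1-\cos\min(U/4,\ \pi/3)\big]. \tag{6}
$$

*As $l_D,b\to0$ at fixed $K$ and $U$, $\Lambda^{\rm el}$ converges to the right-hand side.*

For small $U$, Eq. (6) gives the rate $V^2/16k_BTR$. Here $R=2/\alpha\mathcal C$ is the access resistance of the two baths in series, and $\alpha=\bar nDe^2/k_BT$ is the conductivity. This is the error rate for Gaussian Johnson–Nyquist noise of spectrum $2k_BTR$. For $U\ge4\pi/3$ the rate is $\Gamma/2=k_BT/e^2R$, which depends explicitly on the elementary charge. At 37 °C the transition is at 112 mV.

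To see where the cosine comes from, consider a neutral bath, $n_+=n_-$. Its cost is

$$
\int|\nabla\sqrt n|^2+\tfrac14n|\nabla u|^2=\int\big|\nabla\big(\sqrt n\,e^{iu/2}\big)\big|^2. \tag{7}
$$

Salt and potential combine into one complex field, and the cheapest fluctuation follows a straight line in the complex plane. The same geometry governs a superconducting weak link [10]. The line passes inside the unit circle, so a false voltage is accompanied by a loss of salt. At the origin the salt is gone, and any further voltage is free. Table I lists the fluctuations that matter.

| Fluctuation in the window | Mean cost$/\mathcal C$ | Also fools a salt reader |
|---|---|---|
| Both baths shift until the voltage reads zero; the salt falls to $\cos^2(U/8)$ | $1-\cos(U/4)$ | Yes |
| One side is empty for half the time and shows the wrong voltage | $1/2$ | No |
| One side is empty throughout and shows zero voltage | $1$ | Yes |

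*Table I. Optimal fluctuations as $l_D,b\to0$. The first row requires $U<4\pi$.*

The bound in Eq. (6) is approached by an explicit sensor. Let $\psi=\varphi_1-\varphi_2$ be the local voltage and let $\ell(x)=1-\cos\min(|x|/2,\pi/2)$. The sensor reports the sign of the time integral of

$$
F=\tfrac12\int_K w\,\big[\ell(\psi+U/2)-\ell(\psi-U/2)\big], \tag{8}
$$

where $w$ is a smoothed equilibrium measure of $K$. The equilibrium measure is also the optimal weight in chemical sensing [6]. The essential feature here is the nonlinearity, which discards large excursions before averaging. Without it, one brief void carrying a large voltage can spoil the whole average.

**Theorem 2.** *Restrict Eq. (5), with upper limits, to readouts linear in the electrical data and to decisions based on the final value $Y(t)$. Suppose $K$ lies in a half-ball of radius $a\ge\max(b,l_D)$, and $U\le(a/l_D)^{2/3}$. Then, for an absolute constant $C$,*

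$$
\Lambda^{\rm lin}\le C\,U a\,(l_D/a)^{2/3}.
$$

For a half-ball window at fixed $U$, the nonlinear sensor therefore improves the exponent by a factor of order at least $(a/l_D)^{2/3}$.

## IV. The perfect instrument

We now also let the sensor read the salt densities $n_j$ in $K$. This *perfect instrument* has access to every macroscopic field in its window. Proposition 1 holds for it too, with confusable states now required to have equal salt in $K$.

**Theorem 3.** *For every window $K$ and all $U,l_D,b>0$,*

$$
\Lambda^{\rm perf}\ \ge\ \mathcal C\,\big[1-\cos\min(U/4,\ \pi/2)\big], \tag{9}
$$

*and $\Lambda^{\rm perf}$ converges to the right-hand side as $l_D,b\to0$. If $K$ lies in a half-ball of radius $a\ge b$ and $U\ge1$, then, for an absolute constant $C$,*

$$
C^{-1}l_DU\le\Lambda^{\rm el}\le\Lambda^{\rm perf}\le C\,(a+l_DU^{3/2}). \tag{10}
$$

In the limit $l_D,b\to0$, reading the salt adds nothing to the exponent below 112 mV. Above that voltage it lets the sensor recognize a void and disregard it. Errors must then come from fluctuations that last for the whole measurement. This doubles the ceiling to $\Gamma$, which is reached at $U=2\pi$, or 168 mV.

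Equation (10) describes what survives at a finite Debye length. For a half-ball window, the exponent stays within a constant factor of the ceiling for $1\le U\le(a/l_D)^{2/3}$. It eventually grows again, but more slowly than the Gaussian prediction $U^2$.

## V. Collective sensing

The window may consist of many separate channels, so the same theorems describe a cluster. The readout in Eq. (8) is a sum of local terms. Each channel needs only the voltage across its own patch of membrane, and the cluster adds the outputs after the nonlinearity has been applied.

In the limit $l_D,b\to0$, the number and arrangement of channels enter only through $\mathcal C$. Adding channels raises the ceiling but leaves both critical voltages unchanged. For $k$ channels of radius $a$ inside a half-ball of radius $a'$, subadditivity and monotonicity of capacity give $\mathcal C\le2\pi\min(ka,a')$. On a flat membrane without leak, reliability therefore saturates with channel number exactly as diffusive capture does [1].

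## VI. Discussion

For a strongly screened mean-field electrolyte, we have shown that Johnson–Nyquist noise and a shot noise ceiling are two ends of one law. The ceiling cannot be removed by changing the readout, because it comes from fluctuations that present identical data under both signals.

The membrane capacitance, which we neglected, supplies the signal for the charge-counting sensor of Ref. [2]. In Sec. S5 we restore it, using point charges and a thin capacitive membrane. The variational problem in Proposition 1 then has the same limits as $l_D\to0$. That statement concerns the cost functional; we derive the exponent from particle dynamics only for Eq. (1).

Our sensors do not act on the ions or follow individual ions, and we do not treat correlations beyond mean field. We also have not determined the true power of $U$ between the bounds in Eq. (10).

A single channel is only a few Debye lengths wide, so we do not expect it to show a sharp plateau. Moreover, $\alpha=1$ S/m and $a=5$ nm give $\Gamma\approx5\times10^9\ {\rm s}^{-1}$, far above gating rates. We therefore draw no biological conclusion from the closeness of 112 mV to the height of an action potential.

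## References

1. H. C. Berg and E. M. Purcell, Biophys. J. **20**, 193 (1977).
2. J. M. Betancourt and B. B. Machta, arXiv:2604.03538.
3. M. Kindermann, Yu. V. Nazarov and C. W. J. Beenakker, Phys. Rev. Lett. **90**, 246805 (2003).
4. *Large deviations of ionic currents in dilute electrolytes*, arXiv:2507.18556.
5. *Exact non-Gaussian charge fluctuations of confined electrolytes*, arXiv:2612.15154.
6. F. Jafarpour, arXiv:2608.08816.
7. B. Meerson, A. Vilenkin and P. L. Krapivsky, Phys. Rev. E **90**, 022120 (2014).
8. M. D. Donsker and S. R. S. Varadhan, Commun. Pure Appl. Math. **28**, 1 (1975); D. A. Dawson and J. Gärtner, Stochastics **20**, 247 (1987).
9. H. Chernoff, Ann. Math. Stat. **23**, 493 (1952).
10. L. G. Aslamazov and A. I. Larkin, JETP Lett. **9**, 87 (1969).
11. H. Tong, Duke Math. J. **19**, 289 (1952).
12. I. Gasser, C. D. Levermore, P. A. Markowich and C. Schmeiser, Eur. J. Appl. Math. **12**, 497 (2001).
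13. L. Wu, Ann. Inst. H. Poincaré Probab. Stat. **36**, 435 (2000).
14. H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators* (Springer, 1987), Sec. 3.1.

---

# Supplemental Material

## S1. Notation

- Functions on $\Omega$ are extended evenly in $z$ to the torus $(\mathbb R/L\mathbb Z)^3$. Smoothness and convolution refer to this extension. Vector fields are extended by reflection, so smooth ones are tangent to the walls.
- The index $\sigma=(j,\pm)$ labels the four populations, with valence $q_\sigma$ and potential $u_\sigma=u_j$.
- The state space $\mathcal M$ consists of four positive measures, each of mass $|\Omega|/2$, with the weak topology. It is compact and metrizable. The potentials and their derivatives depend continuously on the state.
- Voltage data carry the uniform norm, and density data are tested against continuous functions supported in $K$. The data depend continuously on $(\mathbf n,v)$ and range over a compact metrizable space.
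- The conjugate state $\mathbf n^*$ has cations and anions exchanged. It has the same cost and salt, and the opposite $\rho_j$ and $u_j$.

The cost is infinite unless every $\sqrt{n_\sigma}\in H^1$. The standard dual formula for Fisher information reads $I=\sup_BJ_B$, where the $B_\sigma$ are smooth vector fields and

$$
J_B(\mathbf n)=\sum_\sigma\int\big(-\nabla\cdot B_\sigma+q_\sigma B_\sigma\cdot\nabla u_\sigma-|B_\sigma|^2\big)\,dn_\sigma. \tag{S1}
$$

Each $J_B$ is continuous, so $I$ is lower semicontinuous.

Write $I=I_1+I_2$ for the two baths. Expanding Eq. (3) and integrating the cross term $\frac12\nabla\rho_j\cdot\nabla u_j$ by parts gives

$$
I_j=\sum_\pm\int|\nabla\sqrt{n_{j\pm}}|^2+\frac14\int n_j|\nabla u_j|^2+\frac1{2l_D^2}\int(g*\rho_j)^2. \tag{S2}
$$

The last two terms are continuous on $\mathcal M$, and the first does not increase under heat-kernel smoothing. Every state is therefore a limit of smooth positive states whose costs converge to its own.

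Equation (1) is reversible with respect to the Gibbs measure proportional to $e^{-H}$, where $H=\frac{\bar n}2\sum_j\int u_j\,d\rho_j$. At fixed $L,l_D,g$ we have $0\le H\le C\bar n$.

## S2. The error exponent

We prove Proposition 1 for either class of data. Let $m_0$ denote its right-hand side.

### 1. A sensor that attains the exponent

Fix a finite $m\in[0,m_0]$. Let $I_\pm(y)$ be the least cost of a state that gives the data $y$ when $v=\pm U/2$, or $+\infty$ if there is none. By compactness these functions are lower semicontinuous. They are nonnegative and satisfy $I_++I_-\ge2m$.

The Hahn–Tong theorem [11] states that, on a metric space, an upper semicontinuous function lying below a lower semicontinuous one is separated from it by a continuous function. So there is a continuous $F$ with

$$
\max(m-I_+,-m)\le F\le\min(I_--m,\,m).
$$

In particular,

$$
I\pm F\ge m\quad\text{on }\mathcal M\text{ when }v=\pm U/2. \tag{S3}
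$$

Use the readout $\gamma F$, with gain $\gamma>0$, and decide by the sign of $Y(t)$. When $v=-U/2$, Markov's inequality and Lemma 1 give

$$
\Pr[Y(t)\ge0]\le\mathbb E\,e^{\bar nDY(t)/\gamma}\le\exp\!\Big[-\bar nDt\Big(m-\frac{D}{2\gamma^2}-o(1)\Big)\Big].
$$

The other signal is treated in the same way. Letting $\gamma\to\infty$ and $m\to m_0$ proves $\Lambda_L\ge m_0$, with lower limits in Eq. (5).

### 2. No sensor does better

Fix a readout $F$ and a confusable pair $(\mathbf n,\mathbf n')$ of finite cost. The pair $(\mathbf n'^*,\mathbf n^*)$ is also confusable. Consider two histories:

- With $v=-U/2$, hold $\mathbf n$ for a time $t/2$ and then hold $\mathbf n'^*$.
- With $v=+U/2$, hold $\mathbf n'$ for a time $t/2$ and then hold $\mathbf n^*$.

They have the same cost, and they give the same value $y(t')$ of the readout at each time $t'$.

Replace the four states by smooth positive ones, changing each cost and each value of $F$ by at most $\varepsilon$. Join the two halves of each history linearly over a unit time. Let $Q$ be the law of the record $dY=y\,dt+\bar n^{-1/2}dW$.

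For any decision rule, one answer has $Q$-probability at least $1/2$. Apply Lemma 2 to the signal for which this answer is wrong. This gives

$$
\limsup_{t\to\infty}\limsup_{\bar n\to\infty}\frac{-\ln P_{\rm err}}{\bar nDt}\le\frac{I(\mathbf n)+I(\mathbf n')}2+\varepsilon+\frac{\varepsilon^2}{2D}.
$$

Since $F$, $\varepsilon$ and the pair were arbitrary, $\Lambda_L\le m_0$. ∎

## S3. The cost of a false voltage

Here we prove the lower bounds in Eqs. (6), (9) and (10). Constants $C$ are absolute. The Sobolev inequalities we use are scale invariant, so their constants do not depend on $L$.

### 1. One bath

Drop the bath index on $n$ and $u$. We have $\sum_\pm|\nabla\sqrt{n_\pm}|^2\ge|\nabla\sqrt n|^2$ and $\|g*\rho\|_2\ge l_D^2\|\nabla^2u\|_2$. Equation (S2) therefore gives

$$
I_j\ge\int|\nabla\sqrt n|^2+\frac14\int n|\nabla u|^2+\frac{l_D^2}2\int(\nabla^2u)^2. \tag{S4}
$$

The favorable sign of the last term is familiar from quasineutral limits of drift-diffusion equations [12]. Define

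$$
\theta=\min(|u|/2,\pi),\qquad\Psi=\sqrt n\,e^{i\theta}.
$$

Then $\|\nabla\Psi\|_2^2\le I_j$. The truncation prevents a large potential from winding the phase back to zero.

We next show that $\Psi$ is close to 1 far from the window. Suppose $I_j\le M$, and let $\mu$ be the mean of $\sqrt n$. The Sobolev–Poincaré inequality gives $\|\sqrt n-\mu\|_6^2\le CM$. Since $n$ has mean 1,

$$
|1-\mu|\le|\Omega|^{-1/2}\|\sqrt n-\mu\|_2\le|\Omega|^{-1/6}\|\sqrt n-\mu\|_6.
$$

Hence $\|\sqrt n-1\|_6^2\le CM$, and the depleted set $S=\{n<1/4\}$ has volume at most $CM^3$.

Outside $S$, Eq. (S4) bounds $\int|\nabla u|^2$ by $16M$. Inside $S$ we use $\int_S|\nabla u|^2\le|S|^{2/3}\|\nabla u\|_6^2$. Since $u$ has zero mean on the membrane, we obtain

$$
\|\nabla u\|_6^2\le C\|\nabla^2u\|_2^2\le\frac{CM}{l_D^2},\qquad
\|u\|_6^2\le C\|\nabla u\|_2^2\le C\Big(M+\frac{M^3}{l_D^2}\Big). \tag{S5}
$$

As $|\Psi-1|\le|\sqrt n-1|+|u|/2$, the norm $\|\Psi-1\|_6$ is bounded independently of $L$.

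Let $\eta$ equal 1 for $|\mathbf r|<\sqrt L$ and 0 for $|\mathbf r|>L/4$, and be linear in $\ln|\mathbf r|$ in between. Then $\|\nabla\eta\|_3\to0$ as $L\to\infty$. Take the weight $w$ from Lemma 3 and apply that lemma to $\eta(\Psi-1)$:

$$
\int w|\Psi-1|^2\le\big(\|\nabla\Psi\|_2+\|\nabla\eta\|_3\|\Psi-1\|_6\big)^2\le I_j+o(1). \tag{S6}
$$

The error is uniform over states with $I_j\le M$. We take $M=2\mathcal C$, since the bounds below are immediate for states of greater cost.

### 2. Electrical sensors

Let $s(x)=\sin^2\min(x,\pi/2)$, so that $\ell(x)=\min\{1,2s(|x|/4)\}$. Minimizing over $n$ gives $|\Psi-1|^2\ge s(\theta)$. Also, $\theta_1+\theta_2\ge\min(|u_1-u_2|/2,\pi)$, and $u_1-u_2=\psi-v$. Lemma 4 with $k=2$ and Eq. (S6) then give

$$
I\ge\int w\,\ell(\psi-v)-o(1).
$$

Lemma 4 with $k=4$ gives, for every value of $\psi$,

$$
\tfrac12\big[\ell(\psi+U/2)+\ell(\psi-U/2)\big]\ge\tfrac12\min\{1,4s(U/8)\}=1-\cos\min(U/4,\pi/3).
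$$

The readout in Eq. (8) therefore satisfies Eq. (S3) with

$$
m=\big[1-\cos\min(U/4,\pi/3)\big]\int w-o(1).
$$

For states with $I>2\mathcal C$ this holds because $|F|\le\mathcal C/2$. Letting $L\to\infty$ and then $\int w\to\mathcal C$ proves Eq. (6).

### 3. The perfect instrument

For a confusable pair, $n_j=n_j'$ and $u_1-u_2-u_1'+u_2'=U$ almost everywhere in $K$. Set $\bar\theta_j=(\theta_j+\theta_j')/2$. Then $\bar\theta_1+\bar\theta_2\ge X$, where $X=\min(U/4,\pi/2)$. Moreover,

$$
\frac{|\Psi_j-1|^2+|\Psi_j'-1|^2}2=n_j+1-2\sqrt{n_j}\,\cos\bar\theta_j\cos\frac{\theta_j-\theta_j'}2\ge s(\bar\theta_j),
$$

because the second cosine lies in $[0,1]$. By Lemma 4, the sum over $j$ is at least $2\sin^2(X/2)=1-\cos X$. Integrating against $w$ and using Eq. (S6) and Proposition 1 proves Eq. (9).

### 4. Large voltages

The Gagliardo–Nirenberg inequality and Eq. (S5), with $M=I_j$, give

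$$
\|u\|_\infty^4\le C\|u\|_6^2\|\nabla u\|_6^2\le C\big[(I_j/l_D)^2+(I_j/l_D)^4\big].
$$

In a confusable pair, one of the four potentials reaches $U/4$ in absolute value. For $U\ge1$, that bath costs at least $l_DU/C$. This is the lower bound in Eq. (10). ∎

## S4. Optimal fluctuations

### 1. From neutral profiles to states

For each bath, choose smooth functions $n^\circ>0$ and $u^\circ$, even in $z$, with $n^\circ-1$ and $u^\circ$ compactly supported. We require $u^\circ$ either to vanish identically or to equal a nonzero constant near $K$. Set

$$
n=\beta n^\circ,\qquad\rho=-\beta'l_D^2\nabla^2u^\circ,\qquad n_\pm=(n\pm\rho)/2. \tag{S7}
$$

These densities are positive for small $l_D$, and $\rho=0$ on $K$. The potential is $\beta'g*g*u^\circ$ minus its mean over the membrane. For small $b$ it is constant on $K$.

Choose $\beta=1+O(L^{-3})$ to give the correct number of ions. Choose $\beta'=1+O(L^{-2})$ so that $u=u^\circ$ on $K$ exactly. As $L\to\infty$ and then $l_D,b\to0$, the densities and potentials converge in $C^1$, with gradients supported in a fixed bounded set. The cost therefore converges to Eq. (7), evaluated at $(n^\circ,u^\circ)$.

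### 2. The three pairs in Table I

Let $h$ be admissible in the definition of $\mathcal C$. We may take it even in $z$, with $0\le h\le1$.

*Partial depletion.* For $U<4\pi$, set

$$
\sqrt{n_1^\circ}\,e^{iu_1^\circ/2}=1+\big(e^{iU/8}\cos(U/8)-1\big)h,
$$

and use the complex conjugate in bath 2. The right-hand side has positive real part, and the coefficient of $h$ has modulus $\sin(U/8)$. On $K$ we have $u_1-u_2=U/2$. Hence $(\mathbf n,\mathbf n^*)$ is confusable for both kinds of sensor, with limiting mean cost

$$
2\sin^2(U/8)\int|\nabla h|^2=\big[1-\cos(U/4)\big]\int|\nabla h|^2.
$$

*A void of amplitude $A$.* Leave bath 2 uniform. Choose a second cutoff $h'$, equal to 1 near $K$ and supported where $h=1$. For $0<\delta\le1$, set

$$
\sqrt{n_1^\circ}=1-(1-\delta)h,\qquad u_1^\circ=Ah'. \tag{S8}
$$

The limiting cost is at most $\int|\nabla h|^2+\frac14\delta^2A^2\int|\nabla h'|^2$, and $\delta$ can be arbitrarily small.

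For $A=U/2$, this state and its conjugate are confusable for both kinds of sensor. For $A=U$, this state and the uniform state are confusable for electrical sensors. The uniform state costs nothing, which halves the mean cost.

Taking the infimum over $h$ gives the costs in Table I. By Proposition 1, these upper bounds match Eqs. (6) and (9). This proves the convergence statements in Theorems 1 and 3.

### 3. Finite Debye length

Let $K$ lie within a distance $a\ge b$ of the origin, and let $A\ge1/2$. In Eq. (S8) take

$$
\delta=\frac1{2A},\qquad r_0=C_0\max(a,l_DA^{3/2}),
$$

where $C_0\ge4$ is a large absolute constant. Use fixed cutoff shapes, with $h'$ falling from 1 to 0 between radii $r_0$ and $2r_0$, and $h$ between $3r_0$ and $4r_0$. Since $a+2b<r_0$, the potential is still constant on $K$.

Inside radius $3r_0$, the salt is constant and

$$
|\rho|\le\frac{Cl_D^2A}{r_0^2}\le\frac{\delta^2}2,\qquad|\nabla\rho|\le\frac{C\delta^2}{r_0},\qquad|\nabla u|\le\frac{CA}{r_0}.
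$$

For large $L$ the densities are positive, and this region costs at most $C\delta^2(1+A^2)r_0\le Cr_0$. Outside it, $\rho$ and $\nabla u$ vanish, and the cost is at most $\beta\int|\nabla h|^2\le Cr_0$. Thus

$$
I\le C\,(a+l_DA^{3/2}). \tag{S9}
$$

Taking $A=U/2$ completes the proof of Theorem 3. ∎

### 4. Linear averaging

Take $A=(a/l_D)^{2/3}$, so that the void costs at most $Ca$. With $v=-U/2$, hold the void for a fraction $p=U/2A\le1/2$ of the time, and the uniform state for the rest. Center the linear transition at time $pt$. With $v=U/2$, use the conjugate history.

In both histories the charge in $K$ vanishes, and the voltage is uniform on $K$ with time average zero. Every linear readout integrates to zero.

Apply Lemma 2 to each history, with $y$ equal to its readout. Under either auxiliary law, $Y(t)$ has the same centered Gaussian distribution. One answer has probability at least $1/2$ under this distribution, and it is wrong for one of the signals. Hence $\Lambda^{\rm lin}\le Cpa$, which is Theorem 2. ∎

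## S5. A membrane with finite capacitance

Let the baths be half-spaces, let the ions be point charges, and let the membrane be a thin capacitor. If $\kappa>0$ is its capacitance per unit area divided by the permittivity of water, then

$$
-l_D^2\nabla^2\varphi_j=\rho_j,\qquad
\partial_z\varphi_1=-\partial_z\varphi_2=\kappa(\varphi_1-\varphi_2)\ \text{ at }z=0. \tag{S10}
$$

A state with signal $v$ now consists of smooth positive densities and potentials satisfying Eq. (S10). At infinity it must approach the planar Gouy–Chapman equilibrium with bulk potentials $\pm v/2$. Its cost is defined by Eqs. (2) and (3).

**Proposition 2.** *At fixed $K,U,\kappa$, as $l_D\to0$, the infimum of $\frac12[I(\mathbf n)+I(\mathbf n')]$ over confusable pairs converges to the right-hand side of Eq. (6) for electrical data, and of Eq. (9) for the data of the perfect instrument.*

### 1. Lower bound

Let $0\le\chi\le1$ be Lipschitz and compactly supported in $z>0$, and let $0<\delta<1$. Integration by parts gives

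$$
\frac12\int\chi^4\nabla\rho\cdot\nabla u=\int\frac{\chi^4\rho^2}{2l_D^2}-2\int\chi^3\rho\,\nabla\chi\cdot\nabla u.
$$

Using $|\rho|\le n$ and Young's inequality twice,

$$
2\chi^3|\rho||\nabla\chi||\nabla u|\le\frac\delta4\chi^4n|\nabla u|^2+\frac{\chi^4\rho^2}{2l_D^2}+\frac{8l_D^2}{\delta^2}|\nabla\chi|^4.
$$

Multiplying the nonnegative integrand of Eq. (3) by $\chi^4$ therefore yields

$$
I_j\ge(1-\delta)\int\chi^4|\nabla\Psi|^2-\frac{8l_D^2}{\delta^2}\int|\nabla\chi|^4. \tag{S11}
$$

Let $S_\tau$ be the cone $z\ge\tau(1+|\mathbf x|)$. Choose $\chi=1$ on $S_\tau$ and $\chi=0$ outside $S_{\tau/2}$, with $|\nabla\chi|\le C_\tau/(1+|\mathbf r|)$. Then $\int|\nabla\chi|^4<\infty$, and Eq. (S11) extends to this $\chi$ by cutting it off at a large radius.

The shear $T(\mathbf x,z)=(\mathbf x,z+\tau(1+|\mathbf x|))$ preserves volume and maps the half-space onto $S_\tau$. For small $\tau$ it maps the support of $w$ into $K$. Since $\Psi\to1$ at infinity in $S_\tau$, Lemma 3 gives

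$$
\int w\,|\Psi\circ T-1|^2\le(1+\tau)^2\int_{S_\tau}|\nabla\Psi|^2.
$$

The pointwise inequalities of Secs. S3.2 and S3.3 apply to a confusable pair at each point $T\mathbf r$ with $\mathbf r$ in the support of $w$. Let $l_D\to0$, then $\delta,\tau\to0$, and finally $\int w\to\mathcal C$.

### 2. Upper bound

Let $d(z)$ be the double-layer potential for $v=U/2$. It satisfies

$$
d'=-(2/l_D)\sinh(d/2),\qquad d'(0)=\kappa\big(U/2+2d(0)\big).
$$

These equations imply $|d^{(k)}(z)|\le Cl_D^{1-k}e^{-z/l_D}$ for $0\le k\le3$, with $C$ depending on $\kappa$ and $U$.

For each member of a pair in Sec. S4.2, define

$$
f(\mathbf x,z)=\frac2U\big[v+u_1^\circ(\mathbf x,0)-u_2^\circ(\mathbf x,0)\big]\,d(z),
$$

$$
\varphi_1=\frac v2+u_1^\circ+f,\quad\varphi_2=-\frac v2+u_2^\circ-f,\quad n_j=n_j^\circ\cosh f,\quad\rho_j=-l_D^2\nabla^2\varphi_j.
$$

Equation (S10) holds, and the densities are positive for small $l_D$. The two members have the same $f$ near $K$, so they remain confusable.

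Outside a fixed vertical cylinder, each state is exactly in equilibrium and costs nothing. Inside it, $f$ changes the densities by $O(l_De^{-z/l_D})$, and the gradients of the densities and potentials by $O(e^{-z/l_D})$. It therefore changes the cost by $O(l_D)$, and the limits in Table I are unchanged. ∎

## S6. Technical lemmas

### 1. Exponential moments

**Lemma 1.** *Let $G$ be continuous on $\mathcal M$ and let $m<\min(I-G)$. For all sufficiently large $\bar n$ and all $t$,*

$$
\mathbb E\exp\Big(\bar nD\int_0^tG\,dt'\Big)\le e^{-\bar nDtm}.
$$

Let $\langle\cdot\rangle$ denote the Gibbs average. For a stationary reversible diffusion, the Feynman–Kac inequality [13] bounds the left-hand side by $e^{-Dt\lambda}$, where

$$
\lambda=\inf_{\langle f^2\rangle=1}\big\langle|\nabla f|^2-\bar nGf^2\big\rangle.
$$

Here $f$ is a function of all the ion positions. Let $\mathbf B$ be the vector field on configuration space whose $i$th component is $B_{\sigma(i)}(X_i)$. Expanding $|\nabla f-f\mathbf B|^2\ge0$ and integrating by parts gives

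$$
\langle|\nabla f|^2\rangle\ge\big\langle f^2(-\nabla\cdot\mathbf B+\mathbf B\cdot\nabla H-|\mathbf B|^2)\big\rangle=\bar n\langle f^2J_B\rangle. \tag{S12}
$$

Choose $m'$ with $m<m'<\min(I-G)$. By Eq. (S1), the open sets $\{J_B-G>m'\}$ cover $\mathcal M$. By compactness there is a finite partition $\sum_k\omega_k^2=1$, with each $\omega_k$ supported in one of these sets. We can take each $\omega_k$ to be a smooth function of finitely many smooth moments of the state, since such moments generate the topology.

The derivative of a moment with respect to one ion is $O(1/\bar n)$, and there are $O(\bar n)$ ions. Hence $|\nabla\omega_k|^2=O(1/\bar n)$. The localization identity [14] reads

$$
|\nabla f|^2=\sum_k|\nabla(\omega_kf)|^2-f^2\sum_k|\nabla\omega_k|^2.
$$

Applying Eq. (S12) to each $\omega_kf$ gives $\lambda\ge\bar nm'-O(1/\bar n)\ge\bar nm$. ∎

### 2. Following a prescribed history

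**Lemma 2.** *Let the history $\mathbf n(t')$ stay at one smooth positive state, pass linearly to another in unit time, and then stay there. Fix $v$, a readout $F$ and a bounded measurable function $y(t')$. Let $Q$ be the law of $dY=y\,dt+\bar n^{-1/2}dW$ on $[0,t]$. For large $\bar n$, every event of $Q$-probability at least $1/2$ has true probability at least $e^{-\bar n(\mathcal A+C)}$, where*

$$
\mathcal A=\int_0^t\Big[DI(\mathbf n(t'))+\tfrac12\big|F(\mathbf n(t'),v)-y(t')\big|^2\Big]dt'
$$

*and $C$ does not depend on $t$ or $\bar n$.*

We construct an auxiliary process in which the record has law $Q$ and the ions are independent of it and of each other. Ions of population $\sigma$ start with density proportional to $n_\sigma(0)$ and have drift

$$
D\nabla\ln n_\sigma+\nabla\xi_\sigma/n_\sigma,\qquad-\nabla^2\xi_\sigma=\partial_{t'}n_\sigma.
$$

By the Fokker–Planck equation, their density remains proportional to $n_\sigma(t')$. At each time, the empirical state thus converges in probability to $\mathbf n(t')$. The field $\nabla\xi_\sigma$ is bounded and vanishes outside the transition.

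By Girsanov's theorem, the log-likelihood ratio $\mathcal L$ of the auxiliary process to the true one has three parts:

- The initial distributions contribute at most $C\bar n$, since $0\le H\le C\bar n$ and the densities are bounded.
- A martingale contributes a term of variance $O(\bar n)$ at fixed $t$.
- The drift term is the time integral of $1/4D$ times the sum of squared changes in ion drift, plus $\frac{\bar n}2|F-y|^2$.

Outside the transition, each ion contributes $\frac D4|\nabla\ln n_\sigma+q_\sigma\nabla u_\sigma|^2$ to the last integrand, with $u_\sigma$ generated by the empirical state. Divided by $\bar n$, the integrand is a bounded continuous function of that state. The drift term divided by $\bar n$ therefore converges in probability to at most $\mathcal A+C$, where $C$ accounts for the transition.

After enlarging $C$, we have $\mathcal L\le\bar n(\mathcal A+C)$ with auxiliary probability tending to 1. The event has true probability at least $(\frac12-o(1))e^{-\bar n(\mathcal A+C)}$, and the prefactor can be absorbed into $C$. ∎

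### 3. A weight of nearly full capacity

**Lemma 3.** *For every $\varepsilon>0$ there is a smooth $w\ge0$, compactly supported in the interior of $K$ relative to $\{z\ge0\}$, such that $\mathcal C-\varepsilon\le\int w\le\mathcal C$ and*

$$
\int w|f|^2\le\int_{z>0}|\nabla f|^2
$$

*for every locally $H^1$ function $f$ that tends to zero at infinity.*

Reflect $K$ to obtain a finite union of balls, and shrink their radii slightly. The equilibrium measure of the smaller set has Newtonian potential at most 1. Its mass increases to $2\mathcal C$ as the radii are restored.

Let $w$ be this measure convolved with a sufficiently narrow radial mollifier. Its potential $p$ is even in $z$ and satisfies $-\nabla^2p=w$ and $0<p\le1$. For compactly supported $f$, integration by parts on the half-space gives

$$
\int|\nabla f|^2=\int\frac wp|f|^2+\int p^2|\nabla(f/p)|^2\ge\int w|f|^2.
$$

For general $f$, apply this to $(|f|-\delta)_+$ and let $\delta\to0$. ∎

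### 4. Sharing an angle

**Lemma 4.** *Let $s(x)=\sin^2\min(x,\pi/2)$. If $x_1,\dots,x_k\ge0$ and $\sum_ix_i\ge X\ge0$, then*

$$
\sum_is(x_i)\ge\min\{1,\ k\,s(X/k)\}.
$$

Since $s$ is nondecreasing, it suffices to consider a minimizer on the simplex $\sum_ix_i=X$. Suppose its value is below 1. Then every $x_i<\pi/2$, and every pair satisfies

$$
1>\sin^2x_i+\sin^2x_j=1-\cos(x_i+x_j)\cos(x_i-x_j).
$$

It follows that $\cos(x_i+x_j)>0$. Replacing an unequal pair by its average would then lower the sum, so all the $x_i$ equal $X/k$. ∎
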